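# THE MINIMAX REGRET OF TUNING INSTANCE NORMALIZATION WITHOUT LABELS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Under level shift, a blend of a raw forecaster and a mean-normalized one can beat both. For linear least squares the best blend can be computed from unlabeled windows, and the extension to nonlinear backbones was left open. We show that no general extension exists and determine how much is lost. The setting is squared loss, a known stationary training law, and independent deployment windows, each with its own random level shift. Let $V$ be the normalized forecaster's excess risk on the training law. Given the exact law of the unlabeled windows, the minimax regret against the best blend is exactly $9V/16$, at every lookback $L\ge2$ and every horizon. A closed-form weight attains this value. The lower bound holds with both forecasters optimally trained, and against rules that may output any forecaster.

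Two further results concern Gaussian windows and shifts with bounded fourth moment. First, the blend's price term can be estimated at the parametric rate, uniformly over Lipschitz backbones, if and only if the conditional mean is affine along the level direction. Second, for a fixed threshold autoregression with optimal forecasters, tuning the blend to regret $\varepsilon$ takes $\exp(\Theta(1/\varepsilon))$ unlabeled windows, against $O(1/\varepsilon)$ labeled ones.

## 1 INTRODUCTION

Instance normalization (IN) subtracts a window's level before forecasting and adds it back afterward (Kim et al., 2022). This protects against level shift and discards whatever the level says about the future.

*The Exact Risk of Instance Normalization* (Anonymous, 2027) turns the trade into a continuous choice. Its SoftIN rule gives weight $\alpha$ to the normalized forecaster and $1-\alpha$ to the raw one. The risk is a quadratic governed by a price $P$ and a benefit $B$, and an interior optimum sits at $B/(P+B)$. For linear least squares, neither term needs deployment labels. For transformers, that paper's label-free statistic ranks the gain from normalization in one experiment and misses its sign in another. The paper leaves open how to calibrate $B$ without labels for a nonlinear backbone.

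A better statistic might seem to be all that is missing. The shift is one scalar per window, it is independent of the series, and its effect on the target is known. We show that the obstacle is information. It remains when the training law is known, both forecasters are optimal, and unlabeled data are unlimited.

The decomposition into $P$ and $B$ is due to Anonymous (2027). Our tools are classical: Poisson summation, two-point lower bounds, the identity of Stein (1981), and the method behind the uncertainty principle of Hardy (1933). The constructions and the three theorems are new.

**Our contributions.**

**(C1)** The exact minimax regret of label-free tuning, as a function of the training excess risk $V$ and the observable mean squared disagreement $D$ between the two forecasters (Thm. 1). Its maximum is $9V/16$. The condition $D\ge4V$ certifies that IN is no worse than the raw model, and at every smaller ratio the sign of the gain can be unidentifiable (Cor. 1).

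**(C2)** A dichotomy for Gaussian windows and Lipschitz backbones (Thm. 2). Either $P$ has an explicit unbiased label-free estimator with squared error $O(1/n)$, or its worst-case squared error is at least $e^{\gamma\sqrt{\log n}}/n$ infinitely often, for some $\gamma>0$. The form of this gap is sharp. Gaussian processes fall in the first case, which solves the open problem for them (Cor. 2).

**(C3)** A fixed threshold autoregression on which the minimax regret of choosing $\alpha$ from $n$ unlabeled windows has order $1/\log n$ (Thm. 3).

Sec. 4 treats unlimited unlabeled data. Secs. 5–6 treat finite samples, with a fourth-moment bound on the shift.

## 2 RELATED WORK

**Normalization in forecasting.** Toner and Darlow (2024) identify linear IN with constrained regression, and Berthelier et al. (2026) examine which components of IN matter. Anonymous (2027) computes its risk and gives the linear label-free rule. None of these bounds what label-free tuning can achieve.

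**Selection without labels.** Unlabeled data cannot guide adaptation under unrestricted shift (Ben-David et al., 2010; Garg et al., 2022). The closest recent work is Jhawar and Wang (2026), who show that the best test-time adaptation can be unidentifiable. They use a three-point example, and pairs of deployments that agree in a coarse summary such as the mean. Our two deployments apply the same additive mechanism to the same known process and agree in the entire law of the window. Our lower bound is also attained by an explicit rule. Minimax regret under partial identification is an established criterion (Manski, 2007; Christensen et al., 2026).

**Classical antecedents.** Lattice laws whose characteristic functions agree near zero are a textbook construction (Feller, 1971, Chs. XV and XIX). Logarithmic rates are familiar from Gaussian deconvolution (Carroll and Hall, 1988) and from estimating an absolute moment (Cai and Low, 2011). Linear functionals of a mixing law are treated by Butucea and Comte (2009), Pensky (2017) and Polyanskiy and Wu (2019). Kang et al. (2026) study empirical Bayes estimation of polynomial functions. Thm. 3 applies the methods of this literature to a functional that optimal forecasters turn out to produce. Thm. 2 asks which stationary processes make a whole class of functionals easy.

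## 3 SETUP: CALIBRATION WITHOUT LABELS

Let $(X_t)$ be a stationary real process with finite variance. The window is $x=(X_1,\dots,X_L)$, the target is $y=X_{L+h}$, and $m(x)=\mathbb E[y\mid x]$. Fix a raw forecaster $f$ and a mean-IN forecaster $F$, both square integrable. Mean-IN forecasters are exactly the *equivariant* maps, those with $F(x+t\mathbf 1)=F(x)+t$. Write
$$\Delta=F-f,\qquad \rho=m-F,\qquad V=\mathbb E\rho(x)^2 .$$
When $f=m$ and $F$ is the best equivariant forecaster, $V$ is the price of normalization on the training law.

At deployment the input is $z=x+\delta\mathbf 1$ and the target is $y+\delta$. The shift $\delta$ is independent of $(x,y)$ and has an unknown law $\pi$. Since $y+\delta-F(z)=y-F(x)$, every $g$ with $\mathbb Eg(z)^2<\infty$ satisfies
$$\mathrm{Risk}(F+g)-\mathrm{Risk}(F)=\mathbb Eg(z)^2-2\,\mathbb E[\rho(x)g(z)].\tag{1}$$
SoftIN is the case $g=-(1-\alpha)\Delta$. Hence
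$$\mathrm{Risk}(\alpha)-\mathrm{Risk}(F)=(1-\alpha)^2D-2(1-\alpha)P,\tag{2}$$
where
$$D=\mathbb E\Delta(z)^2,\qquad P=-\mathbb E[\rho(x)\Delta(z)].$$
We assume $0<D<\infty$. The benefit is $B=D-P$. The disagreement $D$ is observable, so calibrating $B$ and calibrating $P$ are the same problem.

A **label-free rule** knows the training law, $f$ and $F$. It receives $n$ independent copies of $z$, or the law of $z$ itself, and returns a forecaster $G$, possibly at random. Its regret on a fresh deployment pair is
$$\mathrm{Reg}(G)=\mathrm{Risk}(G)-\min_{\alpha\in[0,1]}\mathrm{Risk}(\alpha).$$

**Lemma 1 (plug-in tuning).** *Let $\hat\alpha$ minimize (2) over $[0,1]$ with estimates $\hat D,\hat P$ in place of $D,P$, and put $e=|\hat D-D|+|\hat P-P|$. Then $\mathrm{Reg}(\hat\alpha)\le4e^2/D$.*

*Proof.* Let $\alpha^\star$ be the true minimizer. The difference of the two quadratics is $2e$-Lipschitz on $[0,1]$, so $\mathrm{Reg}(\hat\alpha)\le2e|\hat\alpha-\alpha^\star|$. Strong convexity gives $\mathrm{Reg}(\hat\alpha)\ge D(\hat\alpha-\alpha^\star)^2$. Combine the two. □

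**A family of processes.** Let $X$ have a mean-zero density $p$, and let $|\theta|\le1$ with $\mathbb E\theta(X)=0$. The transition density from $u$ to $v$,
$$p(v)\Big[1+\tfrac12\theta(u)\big(\operatorname{sign}v-\mathbb E\operatorname{sign}X\big)\Big],$$
preserves $p$ and is at least a positive constant times $p(v)$. Run an independent stationary chain with this kernel on each residue class of time modulo $L+h-1$. The result, denoted $\mathcal X(p,\theta)$, is stationary and mixing. Its window entries are i.i.d. with density $p$, and $y$ is the successor of $x_1$ in its chain. Therefore
$$m(x)=\tfrac12\,\mathbb E|X|\;\theta(x_1).\tag{3}$$

## 4 THE MINIMAX REGRET, EXACTLY

For $V,D>0$ define
$$W=V-\big(\sqrt V-\sqrt D\big)_+^2,\qquad \Psi(V,D)=\frac W2+\frac{W^2}{16V},\qquad \alpha_\circ=1-\frac{W}{4\sqrt{VD}}.$$
When $D\ge V$, these reduce to $\Psi=\frac9{16}V$ and $\alpha_\circ=1-\frac14\sqrt{V/D}$.

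**Theorem 1 (label-free minimax regret).**

***(i)** For every process, pair $(f,F)$ and shift law with $V,D>0$,*
$$\mathrm{Reg}(\alpha_\circ)\le\Psi(V,D)\le\tfrac9{16}V .$$

***(ii)** Fix $L\ge2$, $h\ge1$, $r>0$ and $\varepsilon>0$. There are a stationary mixing process with all moments finite, a pair $(f,F)$, and shift laws $\pi_+,\pi_-$ with the following properties.*

*(a) $F$ minimizes training risk among all equivariant forecasters, and $\mathbb E(f(x)-m(x))^2\le\varepsilon V$. If $r=1$, then $f=m$ and both shifts have mean zero.*

*(b) The two shift laws have the same finite moments of every order and give $z$ the same law. Moreover $|D/V-r|\le\varepsilon$.*

*(c) Under $\pi_\pm$, the price $P$ is within $\varepsilon V$ of $\pm\sqrt{VD}$.*

*(d) Every label-free rule has expected regret at least $\Psi(V,D)-\varepsilon V$ under one of the two laws.*

Proof: App. A.

Always normalizing has worst-case regret $V$, so label-free tuning removes exactly $7/16$ of it. In the linear theory, the training price carries over to deployment, which amounts to setting $P=V$. On the example with $r=1$, that rule has regret approaching $3V$.

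**Corollary 1 (sign boundary).** *If $D\ge4V$, then $\mathrm{Risk}(F)\le\mathrm{Risk}(f)$. For every $0<r<4$ there are instances with $D/V$ arbitrarily close to $r$ in which two shift laws give the same law of $z$ and opposite signs of $\mathrm{Risk}(f)-\mathrm{Risk}(F)$.*

*Proof.* The risk difference is $D-2P$, and $|P|\le\sqrt{VD}$ by Cauchy–Schwarz. The second claim follows from (b) and (c). □

**The mechanism.** In the example the conditional mean oscillates with the level. Under $\pi_+$ every shift is a whole number of periods, and the raw model's use of the level remains correct. Under $\pi_-$ every shift is off by half a period, and the raw model predicts the oscillation with the wrong sign. The window density has no Fourier component at that frequency, so the inputs cannot separate the two cases.

## 5 FINITE SAMPLES: A DICHOTOMY FOR GAUSSIAN WINDOWS

Now suppose $x\sim\mathcal N(0,\Gamma)$ with $\Gamma\succ0$. The pair $(x,y)$ need not be jointly Gaussian. Put
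$$\sigma^2=(\mathbf 1^\top\Gamma^{-1}\mathbf 1)^{-1},\qquad c=\sigma^2\mathbf 1^\top\Gamma^{-1}x,\qquad d=x-c\mathbf 1 .$$
Here $\sigma$ is the boundary $\delta_\star$ of Anonymous (2027). The level $c\sim\mathcal N(0,\sigma^2)$ is independent of the shape $d$, and observing $z$ is equivalent to observing $(d,c+\delta)$. The shift law is now identifiable, and the question becomes one of rates.

Call the process **level-affine** if $m(d+c\mathbf 1)=m_0(d)+m_1(d)\,c$ almost everywhere, for some functions $m_0,m_1$.

Fix $\tau>0$ and an equivariant $F$ with $\mathbb EF(x)^4<\infty$. Let $\Pi=\{\pi:\mathbb E\delta^4\le\tau^4\}$. Let $\mathcal B$ be the class of *Lipschitz backbones*, meaning those $f$ with
$$|\Delta(x)|\le1+\|x\|,\qquad|\Delta(x+t\mathbf 1)-\Delta(x)|\le|t| .$$
The unit constants are a normalization, because $P$ is linear in $\Delta$. Write $\Delta'$ for the almost-everywhere derivative along $\mathbf 1$. The worst-case error from $n$ unlabeled windows is
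$$\mathcal E_n=\sup_{f\in\mathcal B}\ \inf_{\hat P}\ \sup_{\pi\in\Pi}\ \mathbb E(\hat P-P)^2 .$$

**Theorem 2 (calibration dichotomy).** *Consider a stationary process with Gaussian windows.*

***(i)** If it is level-affine, write $\rho=\rho_0(d)+\rho_1(d)c$. For all $f\in\mathcal B$ and $\pi\in\Pi$,*
$$P=-\mathbb E\big[\rho_0(d)\Delta(z)+\sigma^2\rho_1(d)\Delta'(z)\big],\tag{4}$$
*and the corresponding sample mean gives $\mathcal E_n=O(1/n)$.*

***(ii)** Otherwise there is $\gamma>0$ such that $\mathcal E_n\ge e^{\gamma\sqrt{\log n}}/n$ for infinitely many $n$.*

***(iii)** For every $L$ and $h$, some such process that is not level-affine has $\mathcal E_n\le e^{C\sqrt{\log n}}/n$ for a constant $C$ and all large $n$.*

Proof: App. C.

The same statements hold for $B$, because $D$ is estimable with squared error $O(1/n)$. In particular, no stationary process with Gaussian windows has a rate $(\log n)^k/n$ with $k>0$.

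For a centered Gaussian process, let $w_{\rm raw}$ and $w_{\rm in}$ be the unconstrained and sum-to-one least-squares weights. Put $b=1-\mathbf 1^\top w_{\rm raw}$, and let $s$ be the derivative of $f$ along $\mathbf 1$.

**Corollary 2 (the missing price term).** *For a centered Gaussian process with $\Gamma\succ0$, and all $f\in\mathcal B$ and $\pi\in\Pi$,*
$$P=b\,\sigma^2\,\mathbb E[1-s(z)]+\mathbb E\big[(F(z)-w_{\rm in}^\top z)\,\Delta(z)\big].$$
*The plug-in weight has expected regret $O(1/(nD))$.*

*Proof.* We have $w_{\rm in}-w_{\rm raw}=b\sigma^2\Gamma^{-1}\mathbf 1$, so $m(x)=w_{\rm in}^\top x-bc$. Thus $\rho_1=-b$ and $\rho_0(d)=w_{\rm in}^\top z-F(z)$. Also $\Delta'=1-s$. Apply (4) and Lemma 1. □

The statistic of Anonymous (2027) uses the second moment of $1-s$. For a Gaussian process the price involves its *first* moment, which the same Jacobian–vector product supplies. For the two linear least-squares forecasters the formula returns that paper's price $b^2\sigma^2$.

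## 6 A THRESHOLD PROCESS NEEDS EXPONENTIALLY MANY WINDOWS

The example behind Thm. 1 oscillates rapidly. A single threshold already makes label-free tuning slow.

Let $\varphi$ be the standard normal density and take $\mathcal X(\varphi,\operatorname{sign})$. Each value has a fresh half-normal magnitude. With probability $3/4$ it repeats the sign of the value $L+h-1$ steps earlier.

**Theorem 3 (logarithmic regret).** *Fix $L,h\ge1$ and $\tau>0$. For this process, let $f=m$ and let $F$ be the best equivariant forecaster. Over rules that choose $\hat\alpha\in[0,1]$ from $n$ unlabeled windows,*
$$\inf_{\hat\alpha}\sup_{\pi\in\Pi}\mathbb E\,\mathrm{Reg}(\hat\alpha)\asymp\frac1{\log n}.$$
*With $n$ labeled deployment pairs, the same quantity is $O(1/n)$.*

Proof: App. D.

When $f=m$, the price is $\mathbb E[\rho(x)\rho(x+\delta\mathbf 1)]$, an autocorrelation along the level direction. The threshold gives it a corner at $\delta=0$. For small shifts the best weight then depends on $\mathbb E|\delta|$, which is hard to recover through Gaussian noise. The linear rule needs only $\mathbb E\delta^2$.

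## 7 LIMITATIONS AND CONCLUSION

We treat mean-only IN, one channel and one horizon at a time. The lower bounds cover rules that use independent windows or the law of a single window. They do not cover rules that align overlapping windows from one path, since later inputs then reveal earlier targets.

The examples are worst cases and do not diagnose any benchmark failure. The weight $\alpha_\circ$ uses the population $D$ and requires $V$, although Thm. 1(i) stays valid if any upper bound replaces $V$ throughout. In Thm. 2(ii) the hard backbone may depend on $n$. Thm. 3 concerns blends only.

**Conclusion.** The label-free linear rule extends to nonlinear Lipschitz backbones on Gaussian processes. Over general stationary processes, the best available guarantee is regret $9V/16$.

## REFERENCES

Anonymous. The exact risk of instance normalization. Under review at ICLR, 2027.

S. Ben-David, T. Lu, T. Luu, and D. Pál. Impossibility theorems for domain adaptation. AISTATS, 2010.

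G. Berthelier, T. Nabil, E. Le Naour, R. Niamke, S. Perlaza, and G. Neglia. On the role of reversible instance normalization. arXiv:2603.11869, 2026.

C. Butucea and F. Comte. Adaptive estimation of linear functionals in the convolution model and applications. *Bernoulli*, 15, 2009.

T. T. Cai and M. G. Low. Testing composite hypotheses, Hermite polynomials and optimal estimation of a nonsmooth functional. *Annals of Statistics*, 39, 2011.

R. J. Carroll and P. Hall. Optimal rates of convergence for deconvolving a density. *Journal of the American Statistical Association*, 83, 1988.

T. Christensen, H. R. Moon, and F. Schorfheide. Optimal decision rules when payoffs are partially identified. *Review of Economic Studies*, 2026.

W. Feller. *An Introduction to Probability Theory and Its Applications*, Vol. II. Wiley, 2nd edition, 1971.

S. Garg, S. Balakrishnan, Z. C. Lipton, B. Neyshabur, and H. Sedghi. Leveraging unlabeled data to predict out-of-distribution performance. ICLR, 2022.

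G. H. Hardy. A theorem concerning Fourier transforms. *Journal of the London Mathematical Society*, 8, 1933.

K. Jhawar and L. Wang. When is test-time adaptation identifiable from unlabeled evidence? arXiv:2609.11235, 2026.

B. Kang, Y. Polyanskiy, and A. Teh. Function estimation in the empirical Bayes setting. arXiv:2601.18689, 2026.

T. Kim, J. Kim, Y. Tae, C. Park, J.-H. Choi, and J. Choo. Reversible instance normalization for accurate time-series forecasting against distribution shift. ICLR, 2022.

C. F. Manski. Minimax-regret treatment choice with missing outcome data. *Journal of Econometrics*, 139, 2007.

M. Pensky. Minimax theory of estimation of linear functionals of the deconvolution density with or without sparsity. *Annals of Statistics*, 45, 2017.

Y. Polyanskiy and Y. Wu. Dualizing Le Cam's method for functional estimation, with applications to estimating the unseens. arXiv:1902.05616, 2019.

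C. M. Stein. Estimation of the mean of a multivariate normal distribution. *Annals of Statistics*, 9, 1981.

W. Toner and L. Darlow. An analysis of linear time series forecasting models. ICML, 2024.

# APPENDIX

**Reader's guide.** App. A proves Thm. 1. App. B collects the tools used for Thms. 2 and 3, which are proved in Apps. C and D.

We write $\widehat u(\xi)=\int u(t)e^{i\xi t}dt$ and call the support of $\widehat u$ the *spectrum* of $u$. Fix an even Schwartz probability density $q$ with $\widehat q\ge0$ and spectrum in $[-1,1]$. To obtain one, take an even nonnegative smooth bump supported in $[-\frac12,\frac12]$, square its inverse transform, and normalize.

## A PROOF OF THEOREM 1

### A.1 The upper bound

Put $t=1-\alpha_\circ$. Since $0\le W\le\min(V,2\sqrt{VD})$, we have $t\in[0,\frac12]$ and $\Psi\le9V/16$. By (2),
$$\mathrm{Reg}(\alpha_\circ)=t^2D-2tP+\max_{0\le u\le1}(2uP-u^2D).$$
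This is convex in $P$, and $|P|\le\sqrt{VD}$ by Cauchy–Schwarz. It suffices to check the two endpoints, using $t^2D=W^2/(16V)$ and $2t\sqrt{VD}=W/2$.

At $P=-\sqrt{VD}$ the maximum over $u$ is $0$. At $P=\sqrt{VD}$ it is $V-\min_u(\sqrt V-u\sqrt D)^2=W$. In both cases the regret equals $\Psi$. □

### A.2 The lower bound

Fix a small $\eta>0$. In this subsection $\|\cdot\|$ is the $L^2$ norm, and constants in $O(\eta)$ depend only on $r$ and $q$. Let $\tilde x=x-x_1\mathbf 1$.

**Step 1 (a marginal whose level is easy to estimate).** Take an even $k\ge\max(4,8/\eta^2)$. Choose $a_1,\dots,a_k$ with sum zero, with $\frac13<|a_i|<1$, and with the differences $a_i-a_j$ ($i\ne j$) all distinct. This is possible because the first two conditions define a nonempty open subset of the zero-sum hyperplane, and the third removes finitely many proper subspaces.

Let $p$ be the density of $X=A+\zeta U$, where $A$ is uniform on these points and $U\sim q$ is independent. It is a mean-zero Schwartz density with spectrum in $[-1/\zeta,1/\zeta]$.

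For i.i.d. entries $x_i=A_i+\zeta U_i$, let $(\hat\imath,\hat\jmath)$ be the pair of distinct indices whose difference is nearest to $x_1-x_2$. If $A_1\ne A_2$, then $x_1-a_{\hat\imath}\to0$ as $\zeta\to0$. In all cases $|x_1-a_{\hat\imath}|\le2+\zeta|U_1|$. Hence
$$\limsup_{\zeta\to0}\|x_1-a_{\hat\imath}\|^2\le4/k\le\eta^2/2 .$$
Since $a_{\hat\imath}$ is a function of $\tilde x$, we can fix $\zeta$ so small that the Pitman estimator
$$T(x)=x_1-\mathbb E[x_1\mid\tilde x]$$
satisfies $\|T\|\le\eta$, and also $\mathbb E|X|\le2$. Jensen's inequality gives $\mathbb E|X|\ge\frac13$.

**Step 2 (the process and its best normalized forecaster).** Choose $K>L/\zeta+1/\eta$. Then $\mathbb E\cos KX=\mathbb E\cos2KX=0$. Take the process $\mathcal X(p,\theta)$ with $\theta(u)=\cos Ku$. By (3),
$$m=\kappa\chi,\qquad\chi(x)=\sqrt2\cos Kx_1,\qquad\|\chi\|=1,\qquad\kappa=\frac{\mathbb E|X|}{2\sqrt2}\in[\tfrac19,1].$$

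Given $\tilde x$, the density of $x_1$ is proportional to $t\mapsto\prod_ip(\tilde x_i+t)$. This function has positive integral for every $\tilde x$, because $p$ is analytic, so $T$ is defined everywhere. Its spectrum lies in $[-L/\zeta,L/\zeta]$, so $\mathbb E[\chi\mid\tilde x]=0$.

An equivariant forecaster is $x_1$ plus a function of $\tilde x$. The best one is therefore
$$F=x_1+\mathbb E[y-x_1\mid\tilde x]=T .$$
Thus $\rho=\kappa\chi-T$ and $V=\kappa^2+O(\eta)$.

**Step 3 (two shifts with the same windows).** Let $\ell=2\pi/K$. For a Schwartz function $u$ with spectrum in $(-K,K)$, Poisson summation gives
$$\ell\sum_{j\in\mathbb Z}u(t_0+j\ell)=\int u\qquad\text{for every }t_0.\tag{5}$$
Put $q_\eta(t)=q(t/\eta)/\eta$. Let $\delta_0$ take the value $t$ with probability $\ell q_\eta(t)$, where $t\in\ell\mathbb Z$ in the $+$ case and $t\in\ell(\mathbb Z+\frac12)$ in the $-$ case.

Apply (5) to $t^jq_\eta(t)$ for $j\ge0$. Both are probability laws, and both have the moments of $q_\eta$. In particular $\mathbb E\delta_0=0$ and $\|\delta_0\|=O(\eta)$.

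Let $\pi_\pm$ be the laws of $\mu+\delta_0$, with $\mu\in\ell\mathbb Z$ chosen below. For each $z$, the function $t\mapsto q_\eta(t)\prod_ip(z_i-\mu-t)$ has spectrum in $(-K,K)$. By (5), the density of the window at $z$ equals the integral of this function under both laws. On the other hand,
$$\chi(z)=\pm\chi(x)\quad\text{under }\pi_\pm.\tag{6}$$

**Step 4 (the raw forecaster).** We arrange that, under both laws,
$$\|\Delta(z)+\kappa\sqrt r\,\chi(z)\|=O(\eta).\tag{7}$$

If $r=1$, take $\mu=0$ and $f=m$. Then $\Delta(z)+\kappa\chi(z)=T(x)+\delta_0$, which gives (7).

If $r\ne1$, let $f=m$ on $\{x_1\le\mu/2\}$ and $f=F+\kappa\sqrt r\,\chi$ elsewhere. As $\mu\to\infty$, dominated convergence gives $\|f(x)-m(x)\|\to0$. The random variable in (7) vanishes unless $x_1+\delta_0\le-\mu/2$. On that event its modulus is at most
$$|T(x)|+|\delta_0|+2|x_1+\delta_0|+\sqrt2(1+\sqrt r).$$
Its norm therefore also tends to zero. Fix $\mu$ so large that these norms are at most $\eta$.

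By (6) and (7),
$$D=\kappa^2r+O(\eta),\qquad P=\pm\kappa^2\sqrt r+O(\eta).$$
For small $\eta$ this proves (a)–(c).

**Step 5 (no forecaster serves both).** Put $W_0=\kappa^2[1-(1-\sqrt r)_+^2]$. The best blend improves on $F$ by $W_0+O(\eta)$ under $\pi_+$, and by at least $0$ under $\pi_-$.

Let $G=F+g$ be any forecaster. Take norms and inner products of $g$ under the common law of $z$. If $\|g\|=\infty$, both risks are infinite. Otherwise (1) and (6) give
$$\mathrm{Risk}_\pm(G)-\mathrm{Risk}(F)\ge\|g\|^2\mp2\kappa\langle g,\chi\rangle-2\eta\|g\|.$$
With $v=W_0/(4\kappa^2)\in[0,\frac14]$, we obtain
$$\begin{aligned}
\tfrac{1+v}2\mathrm{Reg}_+(G)+\tfrac{1-v}2\mathrm{Reg}_-(G)
&\ge\|g\|^2-2(v\kappa+\eta)\|g\|+\tfrac{1+v}2W_0-O(\eta)\\
&\ge-v^2\kappa^2+\tfrac{1+v}2W_0-O(\eta)\\
&=\frac{W_0}2+\frac{W_0^2}{16\kappa^2}-O(\eta)\\
&\ge\Psi(V,D)-O(\eta).
\end{aligned}$$
The output of a label-free rule has the same distribution under both laws, so this inequality can be averaged over it. Since $\kappa\ge\frac19$, a small enough $\eta$ gives (d). □

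## B TOOLS FOR THE GAUSSIAN CASE

From here on, constants may depend on the process, $F$ and $\tau$. They do not depend on $n$, on $\pi\in\Pi$ or on $f\in\mathcal B$. We use two standard facts.

**Two-point bound.** Suppose two data laws are within total variation $\frac12$ and a parameter differs between them by $e$. Then every estimator has mean squared error at least $e^2/16$ under one of them.

**Phragmén–Lindelöf.** Let a function be holomorphic on a closed sector of opening $\pi/\beta$ and bounded there by $C\exp(C|w|^{\beta'})$ with $\beta'<\beta$. If its modulus is at most $M$ on the boundary, then it is at most $M$ throughout.

Let $\varphi_\sigma$ be the $\mathcal N(0,\sigma^2)$ density. Fix an even real Schwartz function $\Lambda$ with spectrum in $[-1,1]$ and $\widehat\Lambda=1$ on $[-\frac12,\frac12]$. Put $\Lambda_\Omega(t)=\Omega\Lambda(\Omega t)$. By Cauchy–Schwarz and Plancherel,
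$$\|u\|_*:=\int(1+|t|)|u(t)|\,dt\le C\sum_{j=0}^2\|\widehat u^{(j)}\|_2.\tag{8}$$

**Lemma 2 (smoothing).** *If $u(t)=\varphi_\sigma(t)$ or $u(t)=e^{it}\varphi_\sigma(t)$, then $\|u-\Lambda_\Omega*u\|_*\le Ce^{-\sigma^2\Omega^2/16}$ for $\Omega\ge1$.*

*Proof.* The transform $(1-\widehat\Lambda(\xi/\Omega))\widehat u(\xi)$ vanishes for $|\xi|\le\Omega/2$. Elsewhere it and its first two derivatives are bounded by
$$Ce^{-3\sigma^2\xi^2/8}\le Ce^{-\sigma^2\Omega^2/16}e^{-\sigma^2\xi^2/8}.$$
Apply (8). □

## C PROOF OF THEOREM 2

By stationarity, $y$ has the same Gaussian marginal as $x_1$. In particular $\mathbb E\rho(x)^4<\infty$.

### C.1 (i) The level-affine case

Condition on $(d,\delta)$. The map $c\mapsto\Delta(d+(c+\delta)\mathbf 1)$ is Lipschitz, so Gaussian integration by parts gives
$$\mathbb E[c\,\Delta(z)\mid d,\delta]=\sigma^2\,\mathbb E[\Delta'(z)\mid d,\delta].$$
This proves (4). The integrand in (4) is a function of $z$ alone.

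We have $\rho_0=\mathbb E[\rho\mid d]\in L^4$ and $\rho_1=\sigma^{-2}\mathbb E[c\rho\mid d]\in L^2$. Also $|\Delta'|\le1$ and $\mathbb E\Delta(z)^4\le C$. The integrand therefore has uniformly bounded variance. □

### C.2 (ii) The gap

For a measurable $g(d)$ with $|g|\le1$, define
$$\rho_g(c)=\mathbb E[g(d)\rho(x)\mid c],\qquad A_g(\xi)=\mathbb E[\rho_g(c)e^{i\xi c}].$$
Put $\tau_0=\tau/2$ and $\lambda=\tau_0^2/(\sigma^2+\tau_0^2)$.

**Step 1 (one frequency at a time).** We show that
$$|A_g(\xi)|^2e^{\sigma^2\xi^2}\le C\xi^2\,n\mathcal E_n\qquad\text{whenever }\xi\ge1\text{ and }\sigma^2\xi^2\le\lambda\log n.\tag{9}$$

Choose $\vartheta$ with $e^{i\vartheta}A_g(\xi)=|A_g(\xi)|$. Define $f\in\mathcal B$ by $\Delta(x)=-g(d)\cos(\xi c+\vartheta)/\xi$. For symmetric $\pi$,
$$P=\xi^{-1}|A_g(\xi)|\;\mathbb E\cos\xi\delta .$$

Let $\pi_0=\mathcal N(0,\tau_0^2)$, $\omega=\xi/\lambda$, and $\epsilon=e^{\sigma^2\xi^2/(2\lambda)}/(2\sqrt n)\le\frac12$. Let $\pi_1$ have density $1+\epsilon(\cos\omega\delta-\mathbb E_0\cos\omega\delta)$ with respect to $\pi_0$. This density lies in $[0,2]$, so both laws belong to $\Pi$.

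Under $\pi_0$, given $u=c+\delta$, the shift is $\mathcal N(\lambda u,\lambda\sigma^2)$. The likelihood ratio of one window is therefore
$$1+\epsilon\big(e^{-\lambda\sigma^2\omega^2/2}\cos(\lambda\omega u)-\mathbb E_0\cos\omega\delta\big).$$
Its variance is at most $\epsilon^2e^{-\sigma^2\xi^2/\lambda}=1/(4n)$. For $n$ windows the $\chi^2$ divergence is at most $e^{1/4}-1$, so the total variation is below $\frac12$.

The two values of $\mathbb E\cos\xi\delta$ differ by
$$\epsilon\operatorname{Cov}_0(\cos\xi\delta,\cos\omega\delta)=\tfrac\epsilon2\,e^{-\tau_0^2(\omega-\xi)^2/2}\big(1-e^{-\tau_0^2\xi\omega}\big)^2 .$$
Here $\xi\omega\ge1$ and $\tau_0^2(\omega-\xi)^2=\sigma^2\xi^2(1-\lambda)/\lambda$. The difference is thus at least a positive constant times $e^{\sigma^2\xi^2/2}/\sqrt n$. The two-point bound gives (9).

**Step 2 (stationarity limits growth).** Define the entire function
$$H(w)=\int\rho_g(c)\,\varphi_\sigma(c-w)\,dc .$$
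It satisfies $H(i\sigma^2\xi)=A_g(\xi)e^{\sigma^2\xi^2/2}$.

Since $F(x)=F(d)+c$, the function $\rho_g$ differs by an affine function from $m_g(c)=\mathbb E[g(d)y\mid c]$. Jensen's inequality gives, for $\nu>0$,
$$\mathbb Ee^{\nu|m_g(c)|}\le\mathbb Ee^{\nu|y|}\le2e^{\nu^2\operatorname{Var}(y)/2}.$$
Apply the entropy inequality $\mathbb E_{Q}U\le\mathrm{KL}(Q\|Q_0)+\log\mathbb E_{Q_0}e^U$ with $Q=\mathcal N(u,\sigma^2)$, $Q_0=\mathcal N(0,\sigma^2)$ and $U=(1+|u|)|m_g|$. It gives $\int|m_g(c)|\varphi_\sigma(c-u)\,dc\le C(1+|u|)$ for real $u$.

Since $|\varphi_\sigma(c-u-it)|=\varphi_\sigma(c-u)e^{t^2/(2\sigma^2)}$, we conclude that
$$|H(u+it)|\le C(1+|u|)\,e^{t^2/(2\sigma^2)}.\tag{10}$$

**Step 3 (rigidity).** Suppose the conclusion of (ii) fails. Then for every $\gamma>0$ we have $n\mathcal E_n\le e^{\gamma\sqrt{\log n}}$ for all large $n$. Use (9) with $n=\lceil e^{\sigma^2\xi^2/\lambda}\rceil$. For every $\varepsilon>0$ it yields
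$$|H(it)|\le C_\varepsilon e^{\varepsilon t}\qquad(t\ge0).$$

We now follow the classical proof of Hardy's theorem. On the closed upper half-plane put $J(w)=H(w)e^{i\varepsilon w}/(w+i)$. By (10),
$$|J(u+it)|\le C_0e^{t^2/(2\sigma^2)},$$
with $C_0$ independent of $\varepsilon$. On the positive imaginary axis, $|J|\le C_\varepsilon$.

For $\zeta>0$ consider $J(w)e^{i\zeta w^2}$, whose modulus is $|J(w)|e^{-2\zeta ut}$. It is bounded by $C_0$ on the ray $t=4\zeta\sigma^2u$, $u\ge0$, and by $C_\varepsilon$ on the positive imaginary axis. The sector between these rays has opening less than $\pi/2$. Phragmén–Lindelöf bounds the function there by $\max(C_0,C_\varepsilon)$. Letting $\zeta\to0$ shows that $J$ is bounded in the first quadrant. The factor $e^{-i\zeta w^2}$ handles the second quadrant in the same way.

Thus $J$ is bounded in the half-plane, and $|J|\le C_0$ on the real axis. A second application of Phragmén–Lindelöf gives $|J|\le C_0$ throughout. Letting $\varepsilon\to0$ gives $|H(w)|\le C_0|w+i|$ in the upper half-plane. Since $H(\bar w)=\overline{H(w)}$, Liouville's theorem shows that $H$ is affine.

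Gaussian convolution fixes affine functions, and $H$ determines the Fourier transform of $\rho_g\varphi_\sigma$. Hence $\rho_g$ is affine almost everywhere.

Finally, for $j\ge2$ let $R_j(d)=\mathbb E[\rho(x)\mathrm{He}_j(c/\sigma)\mid d]$, where $\mathrm{He}_j$ is the $j$th Hermite polynomial. Taking $g=\operatorname{sign}R_j$ gives
$$\mathbb E|R_j(d)|=\mathbb E[\rho_g(c)\mathrm{He}_j(c/\sigma)]=0.$$
By completeness of the Hermite polynomials, $\rho$ is affine in $c$ for almost every $d$. So is $m=\rho+F(d)+c$, and the process is level-affine. □

### C.3 (iii) Sharpness

Take $\mathcal X(\varphi,\sin)$. Then $m(x)=\kappa\sin(d_1+c)$ with $\kappa=1/\sqrt{2\pi}$, so the process is not level-affine. The term $\mathbb E[F(x)\Delta(z)]$ in $P$ is estimated as in C.1. It remains to estimate $\mathbb E[m(x)\Delta(z)]$.

Define $k_\Omega$ by $\widehat{k_\Omega}(\xi)=\widehat\Lambda(\xi/\Omega)e^{-\sigma^2\xi-\sigma^2/2}$. Then $\varphi_\sigma*k_\Omega=\Lambda_\Omega*u$, where $u(t)=e^{it}\varphi_\sigma(t)$. By (8), $\|k_\Omega\|_*\le Ce^{2\sigma^2\Omega}$ for $\Omega\ge1$. Average over the sample the statistic
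$$\kappa\operatorname{Im}\Big[e^{id_1}\int k_\Omega(t)\,\Delta(z+t\mathbf 1)\,dt\Big].$$
Its second moment is at most $Ce^{4\sigma^2\Omega}$. Its mean given $(d,\delta)$ is
$$\kappa\operatorname{Im}\Big[e^{id_1}\int(\Lambda_\Omega*u)(t)\,\Delta(d+(t+\delta)\mathbf 1)\,dt\Big].$$
Replacing $\Lambda_\Omega*u$ by $u$ gives $\mathbb E[m(x)\Delta(z)\mid d,\delta]$. By Lemma 2 and the linear growth of $\Delta$, the bias is at most $Ce^{-\sigma^2\Omega^2/16}$. Take $\Omega=4\sqrt{\log n}/\sigma$. □

## D PROOF OF THEOREM 3

**Step 1 (the price has a corner).** Here $\Gamma=I$, $\sigma^2=1/L$, and $c$ is the window mean. With $\kappa=1/\sqrt{2\pi}$ and $\Phi$ the standard normal distribution function,
$$m=\kappa\operatorname{sign}x_1,\qquad F=c+\kappa S(d),\qquad S(d)=2\Phi(\sqrt L\,d_1)-1.$$
The function $\rho=-\Delta$ is odd. Define
$$\beta(\delta)=\mathbb E[\rho(x)\rho(x+\delta\mathbf 1)],\qquad Q(\delta)=\mathbb E\rho(x+\delta\mathbf 1)^2 .$$
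Then $P=\int\beta\,d\pi$ and $D=\int Q\,d\pi$. Both functions are even and equal $V$ at zero.

The function $Q$ is a Gaussian convolution, so it is smooth and positive. It is asymptotic to $\delta^2$ at infinity. Hence $\inf Q>0$ and $|Q(\delta)-V|\le C\delta^2$.

Next,
$$\rho(x+\delta\mathbf 1)-\rho(x)=\kappa\big(\operatorname{sign}(x_1+\delta)-\operatorname{sign}x_1\big)-\delta .$$
Since $\mathbb E\rho=0$, for $\delta\ge0$ we get
$$\beta(\delta)=V+2\kappa\int_{-\delta}^0R(t)\varphi(t)\,dt,$$
where
$$R(t)=\mathbb E[\rho\mid x_1=t]=\kappa\operatorname{sign}t-\kappa\,\mathbb E[S(d)\mid x_1=t]-t/L .$$
The last two terms are continuous and odd, so $R(0-)=-\kappa$. Also $R\varphi$ is bounded and $\varphi(0)=\kappa$. Thus $\beta$ is Lipschitz and
$$\beta(\delta)=V-2\kappa^3|\delta|+o(|\delta|)\qquad(\delta\to0).\tag{11}$$

**Step 2 (lower bound).** Let $U_\pm$ have densities $q(u)(1\pm\cos2u)$. These integrate to one because $\widehat q(2)=0$. From $|u|=\frac2\pi\int_0^\infty(1-\cos\xi u)\,\xi^{-2}d\xi$ we obtain
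$$\mathbb E|U_+|-\mathbb E|U_-|=-\frac2\pi\int_1^3\frac{\widehat q(2-\xi)}{\xi^2}\,d\xi<0.\tag{12}$$

Let $\pi_\pm$ be the laws of $U_\pm/\Omega$, with $\Omega=8\sqrt{\log n}/\sigma$. They belong to $\Pi$ for large $n$. By (11) and dominated convergence,
$$P_\pm=V-\frac{2\kappa^3\,\mathbb E|U_\pm|+o(1)}\Omega,\qquad D_\pm=V+O(\Omega^{-2}).$$
For large $n$ the optimal weights are therefore interior:
$$\alpha_\pm^\star=1-\frac{P_\pm}{D_\pm}=\frac{2\kappa^3\,\mathbb E|U_\pm|+o(1)}{V\Omega}.$$
By (12) they differ by at least a positive constant times $1/\Omega$. The regret of any weight $\alpha$ is $D_\pm(\alpha-\alpha_\pm^\star)^2$.

The transform of $\pi_+-\pi_-$ vanishes on $[-\Omega,\Omega]$, so $(\pi_+-\pi_-)*\Lambda_\Omega=0$. By Lemma 2,
$$\|(\pi_+-\pi_-)*\varphi_\sigma\|_1\le2\|\varphi_\sigma-\Lambda_\Omega*\varphi_\sigma\|_1\le Cn^{-4}.$$
The shape $d$ is independent of $c+\delta$ and has the same law in both cases. The laws of $n$ windows are thus within total variation $Cn^{-3}$. The two-point bound gives expected regret at least a positive constant times $\Omega^{-2}\asymp1/\log n$.

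**Step 3 (upper bounds).** Now take $\Omega=\sqrt{\log n}/(2\sigma)$ and define $k_\Omega$ by $\widehat{k_\Omega}(\xi)=\widehat\Lambda(\xi/\Omega)e^{\sigma^2\xi^2/2}$. Then $\varphi_\sigma*k_\Omega=\Lambda_\Omega$, and (8) gives $\|k_\Omega\|_*\le Ce^{\sigma^2\Omega^2}=Cn^{1/4}$ for large $n$.

Let $\hat P$ be the sample average of $(\beta*k_\Omega)(c+\delta)$. Its mean is $\int(\beta*\Lambda_\Omega)\,d\pi=P+O(1/\Omega)$, because $\beta$ is Lipschitz. The function $\beta*k_\Omega$ is $Cn^{1/4}$-Lipschitz and $\operatorname{Var}(c+\delta)\le C$, so $\operatorname{Var}\hat P\le Cn^{-1/2}$.

Since $|\Delta(z)|\le2\kappa+|c+\delta|$, the sample average of $\Delta(z)^2$ estimates $D$ with squared error $O(1/n)$. Lemma 1 and $D\ge\inf Q>0$ give expected regret $O(1/\log n)$.

With labels, estimate $P$ by the sample average of $-(y+\delta-F(z))\Delta(z)$. This is unbiased, with variance $O(1/n)$ uniformly over $\Pi$. Lemma 1 then gives expected regret $O(1/n)$. □
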